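# A short proof of the second-order PAC-Bayes bound for Bayesian mixture codes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of Masegosa's second-order PAC-Bayes bound on the expected code-length of a Bayesian mixture code. The known proof turns the variance term into a loss on pairs of parameters and applies Catoni's theorem on the product space. We need neither step. The key observation is that replacing the log-loss $\ell$ by $\ln(1+\ell)$ lowers its posterior average by at least the whole variance term. The bound then follows from Markov's and Jensen's inequalities, with one parameter at a time. The result is also stronger: the additive constant disappears, and the Kullback-Leibler term is counted once instead of twice.

## 1 Introduction

When no model in a class matches the data, a mixture of models can predict better than any single one. Masegosa (2019) builds learning algorithms on this fact. Their basis is a PAC-Bayes bound on the log-loss of the mixture, in which an empirical variance term rewards disagreement among the models. This bound, Theorem 4 of that paper, is the result we prove here.

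The variance is quadratic in the mixture distribution $\rho$, whereas PAC-Bayes arguments control quantities that are linear in $\rho$. The original proof therefore passes to $\rho\otimes\rho$. It constructs a loss on pairs of parameters, bounds its range, rescales it to $[0,1]$, invokes the theorem of Catoni (2007), and converts the result back using the additivity of the Kullback-Leibler (KL) divergence.

We replace this construction by the pointwise inequality

$$
\text{variance term}\;\le\;\mathbb E_\rho\big[\ell-\ln(1+\ell)\big],
$$

whose right-hand side is linear in $\rho$. It then suffices to bound the risk in terms of the empirical mean of $\ln(1+\ell)$. The exponential moment needed for this is the expectation of $1/(1+\ell)$, which is bounded in one line. No PAC-Bayes theorem or refined Jensen inequality is assumed.

Section 2 fixes the notation, Section 3 states the bound, and Section 4 proves it. Sections 5 and 6 discuss consequences and earlier work.

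## 2 Background

### 2.1 Bayesian mixture codes

The sample $D=(x_1,\dots,x_n)$ is drawn i.i.d. from a density $\nu$. The models $p(x|\theta)$, $\theta\in\Theta$, are densities with respect to the same reference measure, which may be a counting measure. All functions are assumed jointly measurable in the data and the parameter. We write

$$
\ell(x,\theta)=-\ln p(x|\theta),\qquad
L(\theta)=\mathbb E_\nu[\ell(x,\theta)],\qquad
\hat L(D,\theta)=\frac1n\sum_{i=1}^n\ell(x_i,\theta).
$$

A distribution $\rho$ on $\Theta$ defines the mixture $p_\rho(x)=\mathbb E_\rho[p(x|\theta)]$. Its expected code-length is $\bar L(\rho)=\mathbb E_\nu[-\ln p_\rho(x)]$. The entropy of the data is $H(\nu)=\mathbb E_\nu[-\ln\nu(x)]$.

### 2.2 PAC-Bayesian analysis

Throughout, $\pi$ is any prior on $\Theta$ that does not depend on $D$, and $\xi\in(0,1)$. We use the usual change-of-measure step (Banerjee, 2006; Zhang, 2006; Catoni, 2007), and include its proof.

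**Lemma 1.** *Let $W(D,\theta)>0$ have a bounded logarithm and satisfy $\mathbb E_D[W]\le1$ for every $\theta$. With probability at least $1-\xi$, all distributions $\rho$ on $\Theta$ satisfy*

$$
\mathbb E_\rho[\ln W]\le KL(\rho,\pi)+\ln\tfrac1\xi .
$$

**Proof.** We have $\mathbb E_D\mathbb E_\pi[W]\le1$, so Markov's inequality gives $\mathbb E_\pi[W]\le1/\xi$ with probability at least $1-\xi$. Fix such a sample. We may assume $KL(\rho,\pi)<\infty$, and we put $r=d\rho/d\pi$. By Jensen's inequality,

$$
\mathbb E_\rho[\ln W]-KL(\rho,\pi)=\mathbb E_\rho\Big[\ln\frac Wr\Big]\le\ln\mathbb E_\rho\Big[\frac Wr\Big]\le\ln\mathbb E_\pi[W]\le\ln\tfrac1\xi.\qquad\square
$$

## 3 The learning problem

The learner wants an upper bound on $\bar L(\rho)$ that can be computed from $D$ and holds for all $\rho$ at once. Besides i.i.d. sampling, we keep only Assumption 4 of Masegosa (2019).

**Assumption 1.** *There is $B>0$ such that $0\le\ell(x,\theta)\le B$ for all $\theta\in\Theta$ and all $x$ with $\nu(x)>0$.*

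Only such $x$ are considered below. Let $m=m(x,\rho)$ be any normalizer with $p(x|\theta)\le m\le1$ for $\rho$-almost every $\theta$. This includes the original choice, the maximum of $p(x|\theta)$ over the support of $\rho$, and also the maximum over all of $\Theta$. The variance terms are

$$
v(x,\rho)=\frac{\operatorname{Var}_\rho[p(x|\theta)]}{2m^2},\qquad
\mathbb V(\rho)=\mathbb E_\nu[v(x,\rho)],\qquad
\hat{\mathbb V}(D,\rho)=\frac1n\sum_{i=1}^n v(x_i,\rho).
$$

The second-order Jensen bound is $\bar L_{J^2}(\rho)=\mathbb E_\rho[L(\theta)]-\mathbb V(\rho)$. The second-order PAC-Bayes bound is

$$
\bar L_{PB^2}(D,\rho)=\frac{b}{1-e^{-B-1}}\left(\mathbb E_\rho[\hat L(D,\theta)]-\hat{\mathbb V}(D,\rho)+\frac{2KL(\rho,\pi)+\ln\frac1\xi}{n}\right)+A,
$$

where

$$
A=\frac12\left(\frac{B+1}{1-e^{-B-1}}-1\right).
$$

The original argument yields $b=B+1$, while the formula displayed before the original theorem has the smaller value $b=B$. We cover both.

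The theorem to be proved states that, with probability at least $1-\xi$, all $\rho$ satisfy

$$
H(\nu)\le\bar L(\rho)\le\bar L_{J^2}(\rho)\le\bar L_{PB^2}(D,\rho).\tag{1}
$$

## 4 The three inequalities

We take the inequalities of (1) from left to right, and use Masegosa's names for the corresponding gaps. The first two have classical proofs. The new argument concerns the third.

### 4.1 The Kullback-Leibler gap

**Lemma 2.** *Every $\rho$ satisfies $H(\nu)\le\bar L(\rho)$.*

**Proof.** $H(\nu)-\bar L(\rho)=\mathbb E_\nu[\ln(p_\rho/\nu)]\le\mathbb E_\nu[p_\rho/\nu]-1\le0$. $\square$

### 4.2 The Jensen gap

For fixed $x$ and $\rho$, put $y=p(x|\theta)/m$. Then, $\rho$-almost surely,

$$
e^{-\ell(x,\theta)}\le y\le1,\qquad\text{and}\qquad v(x,\rho)=\tfrac12\operatorname{Var}_\rho[y].\tag{2}
$$

**Lemma 3.** *Every $\rho$ satisfies $\bar L(\rho)\le\bar L_{J^2}(\rho)$.*

**Proof.** The function $-\ln y-y^2/2$ is convex on $(0,1]$, since its second derivative is $y^{-2}-1$. Jensen's inequality for this function reads

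$$
-\ln\mathbb E_\rho[y]\le\mathbb E_\rho[-\ln y]-\tfrac12\operatorname{Var}_\rho[y].
$$

Subtract $\ln m$ from both sides and average over $x\sim\nu$. $\square$

### 4.3 The PAC-Bayes gap

The next lemma replaces the whole product-space construction.

**Lemma 4.** *For every $x$ and $\rho$, with $\ell=\ell(x,\theta)$,*

$$
\mathbb E_\rho[\ln(1+\ell)]\le\mathbb E_\rho[\ell]-v(x,\rho).
$$

**Proof.** A variance is at most the mean squared distance to the point $1$. So (2) gives $v(x,\rho)\le\mathbb E_\rho[\frac12(1-e^{-\ell})^2]$. Since $1-e^{-t}\le t$ and $e^t\ge1+t$,

$$
\tfrac12(1-e^{-\ell})^2=\int_0^\ell\frac{1-e^{-t}}{e^t}\,dt\le\int_0^\ell\frac{t}{1+t}\,dt=\ell-\ln(1+\ell).\qquad\square
$$

We can now prove the main result. Define

$$
S(D,\rho)=\mathbb E_\rho[\hat L(D,\theta)]-\hat{\mathbb V}(D,\rho)+\frac{KL(\rho,\pi)+\ln\frac1\xi}{n}.
$$

**Theorem 1.** *Under Assumption 1, with probability at least $1-\xi$, all distributions $\rho$ on $\Theta$ satisfy*

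$$
H(\nu)\le\bar L(\rho)\le\bar L_{J^2}(\rho)\le\mathbb E_\rho[L(\theta)]\le(B+1)\,S(D,\rho).
$$

**Proof.** The first three inequalities are Lemma 2, Lemma 3 and $\mathbb V(\rho)\ge0$. For the last one, Assumption 1 gives, for each $\theta$,

$$
\mathbb E_\nu\Big[\frac1{1+\ell}\Big]=1-\mathbb E_\nu\Big[\frac{\ell}{1+\ell}\Big]\le1-\frac{L(\theta)}{B+1}\le e^{-L(\theta)/(B+1)}.
$$

By independence, the function

$$
W(D,\theta)=e^{nL(\theta)/(B+1)}\prod_{i=1}^n\frac1{1+\ell(x_i,\theta)}
$$

has $\mathbb E_D[W]\le1$. Applying Lemma 1, and then Lemma 4 at each $x_i$, we obtain

$$
\frac{\mathbb E_\rho[L(\theta)]}{B+1}
\le\frac1n\sum_{i=1}^n\mathbb E_\rho\big[\ln(1+\ell(x_i,\theta))\big]+\frac{KL(\rho,\pi)+\ln\frac1\xi}{n}
\le S(D,\rho).\qquad\square
$$

The original statement follows by comparing constants.

**Corollary 1** (Masegosa, 2019, Theorem 4). *With probability at least $1-\xi$, the chain (1) holds for all $\rho$, for both $b=B+1$ and $b=B$.*

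**Proof.** Work on the event of Theorem 1, and write $R=\mathbb E_\rho[L(\theta)]\in[0,B]$. Then $\bar L_{J^2}\le R\le(B+1)S$, and in particular $S\ge0$. Since $KL\ge0$, it follows that $\bar L_{PB^2}\ge bS+A$. As $A\ge0$, this settles $b=B+1$.

For $b=B$, use $t/(1-e^{-t})=\frac t2+\frac t2\coth\frac t2\ge\frac t2+1$ at $t=B+1$. It gives $A\ge\frac{B+1}4\ge\frac B{B+1}$, so

$$
R=\frac{BR}{B+1}+\frac R{B+1}\le BS+A.\qquad\square
$$

#### The role of the normalizer

The normalizer $m$ does not occur in $W$. It is chosen only after the high-probability event has been fixed, so it may depend on $\rho$. In the product-space proof, $m$ is part of the loss passed to Catoni's theorem, and that loss has to be the same for all $\rho$. As written, that proof therefore covers the maximum over $\Theta$. Ours also covers the maximum over the support of $\rho$, with no further argument.

#### The role of the variance term

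Our proof discards the population variance $\mathbb V(\rho)$. It thus shows that $\bar L_{PB^2}$ bounds even the average risk $\mathbb E_\rho[L(\theta)]$ of the individual models. The multiplicative constant already leaves enough room to subtract $\hat{\mathbb V}$, which explains why concentration of $\hat{\mathbb V}$ around $\mathbb V$ is never needed. For the same reason, neither $\bar L_{PB^2}$ nor $(B+1)S$ certifies that a mixture outperforms the average of its members.

## 5 Consequences for learning

### 5.1 Ensembles

Let $\pi$ be discrete, and let $\rho_E=\frac1E\sum_{j=1}^E\delta_{\theta_j}$. Every atom of $\rho_E$ has mass at most one, so $KL(\rho_E,\pi)\le-\frac1E\sum_j\ln\pi(\theta_j)$. By Theorem 1, with probability at least $1-\xi$, all ensembles of all sizes satisfy

$$
\bar L(\rho_E)\le(B+1)\left(\frac1E\sum_{j=1}^E\Big(\hat L(D,\theta_j)-\frac{\ln\pi(\theta_j)}n\Big)-\hat{\mathbb V}(D,\rho_E)+\frac{\ln\frac1\xi}n\right).
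$$

### 5.2 General loss functions

Only Lemma 2 uses the fact that $p(\cdot|\theta)$ integrates to one. The other inequalities of Theorem 1 hold for any loss $\ell$ with values in $[0,B]$, supervised or not, with $e^{-\ell}$ in place of $p$.

## 6 Related Work

### 6.1 Second-order PAC-Bayes bounds

The statement (1), its variance term and its division into three gaps are due to Masegosa (2019). The later version of that work (Masegosa, 2020) keeps the loss on pairs, under the name *tandem log-loss*. Ortega et al. (2022) extend that bound to other losses. Futami et al. (2021) treat a different variance term with a loss on triples, and Morningstar et al. (2022) use tuples of arbitrary length.

These later bounds allow unbounded losses and contain an exponential-moment term that depends on $\nu$. They are different statements from (1), and we do not claim to reprove them. We know of no earlier proof of (1) that avoids the product space.

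### 6.2 PAC-Bayes theory

Lemma 1 is standard. Catoni's theorem is itself proved by combining it with a one-sample moment estimate, so both probabilistic steps of our proof have counterparts inside the result that the original proof cites.

Logarithmic transformations of a loss also have precedents in PAC-Bayesian analysis, notably in Alquier (2008) and in the logarithmic smoothing of Sakhi et al. (2024). There they serve to control large values. Our contribution is to notice that $\ln(1+\ell)$ absorbs the posterior variance of the likelihood (Lemma 4), and to deduce the second-order bound from this.

### 6.3 Refinements of Jensen's inequality

Variance corrections to the arithmetic-geometric mean inequality go back at least to Cartwright & Field (1978). Masegosa derives Lemma 3 from Taylor's theorem, following Liao & Berg (2019). Our proof of it is the known device of subtracting a quadratic from a strongly convex function (Merentes & Nikodem, 2010; Rajba & Wąsowicz, 2011).

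## 7 Conclusions and Future Work

The second-order PAC-Bayes bound for bounded log-loss follows from a first-order argument applied to $\ln(1+\ell)$, together with one elementary integral. This removes the loss on pairs, its rescaling and the appeal to Catoni's theorem. The doubled KL term and the additive constant, which came from that construction, are removed with it.

The algorithms of Masegosa (2019) also use a larger variance term, taken from Liao & Berg (2019), which is not part of (1). It would be useful to know whether that term admits an analogue of Lemma 4 with comparable constants.
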